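# An Asynchronous Progressive Hedging Algorithm That Is Nearly Optimal on Every Schedule for Two-Stage Lipschitz Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The progressive hedging algorithm (PHA) splits a stochastic program into scenario subproblems. In a parallel run these start and finish at irregular times, which we call the schedule. We determine, up to a squared logarithm, the best accuracy that any given schedule permits. The result concerns two-stage programs with Lipschitz convex costs on a common bounded feasible set of unrestricted dimension, where no scenario has probability above $2/3$. A deterministic variant of PHA attains this accuracy without knowing the schedule, while the lower bound covers randomized methods that know it in advance. No bound on the delays is assumed. For the same class, with fixed solve times and one worker per scenario, the optimal error is, up to constants, the mean solve time (truncated at the deadline) divided by the deadline. A simpler variant with an arbitrary fixed penalty has ergodic error bounds for multistage convex programs and monotone stochastic variational inequalities. These bounds involve a probability-weighted average of the scenarios' delays in place of the largest delay.

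**Keywords** Progressive hedging algorithm, stochastic programming, asynchronous computation, oracle complexity.

**AMS 2010 subject classifications** 65K05, 65Y05, 90C15, 90C25, 90C60

## 1. Introduction

Stochastic programming (SP) describes decisions that are taken while uncertain data are gradually disclosed. We use the scenario formulation of Rockafellar and Wets [12]. There are $m$ scenarios, with probabilities $p_i>0$. Scenario $i$ has a decision vector $x_i\in\mathbb R^n$ and a proper closed convex cost $f_i$, equal to $+\infty$ outside its feasible set $C_i$. Decisions must agree across scenarios as long as the scenarios are indistinguishable. This confines $\mathbf x=(x_1,\dots,x_m)$ to the nonanticipativity subspace $\mathcal N$, and the problem is

$$F^*=\min\Big\{F(\mathbf x):=\sum_i p_if_i(x_i)\ \Big|\ \mathbf x\in\mathcal N\Big\}.\tag{1.1}$$

We write $|\cdot|$ for the Euclidean norm and $\langle\mathbf x,\mathbf y\rangle=\sum_ip_ix_i^Ty_i$. The *progressive hedging algorithm* (PHA) accesses $f_i$ through subproblems

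$$\min_y\ f_i(y)+w^Ty+\frac\beta2|y-x|^2,\qquad\beta>0.\tag{1.2}$$

Each iteration of PHA waits for all $m$ subproblems. Mu and Yang [9] showed that it suffices to solve a uniformly random fraction $\theta$ of them, and proved an ergodic rate $O(1/(1+\theta T))$ after $T$ iterations. In practice, however, the subproblems that finish are not a uniform sample. Some scenarios are harder than others, solve times vary, and workers fail. We therefore ask the following question. *Given an arbitrary pattern of started and finished subproblems, how accurately can (1.1) be solved, and can one algorithm achieve this for all patterns?*

We answer it for the class $\mathcal P(G,R)$ of two-stage programs. In this class the recourse variables have been minimized out, so $\mathcal N=\{x_1=\dots=x_m\}$. All $C_i$ equal one known closed convex set $C$ in the ball of radius $R$ about the origin. Each $f_i$ is $G$-Lipschitz on $C$, and the dimension is unrestricted. The lower bounds also require $\max_ip_i\le2/3$. Some such condition is necessary, since a single scenario can be solved by one subproblem. Our results are as follows.

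* **Every schedule (Theorem 12).** We attach an explicit number $\mathcal V(T)$ to each schedule and deadline $T$. The minimax error on $\mathcal P(G,R)$ is $GR\,\mathcal V(T)$, up to a factor $O(\log^2(e/\mathcal V(T)))$. Given only $G$, $R$ and $\varepsilon$ as parameters, our algorithm reaches accuracy $\varepsilon$ no later than any method can guarantee accuracy $c\varepsilon/\log^2(2GR/\varepsilon)$ on the same schedule.
* **Fixed solve times (Theorem 11).** If subproblems of scenario $i$ take time $\tau_i$, the optimal error on $\mathcal P(G,R)$ is of exact order $GR\sum_ip_i\min\{\tau_i/T,1\}$. One worker per scenario attains it, and no finite number of workers improves it.
* **Multistage problems (Theorem 7).** On any scenario tree, a fixed penalty gives ergodic bounds in terms of a weighted average of the scenarios' longest delays. This covers convex programs with a KKT point or with Lipschitz costs. It also covers monotone stochastic variational inequalities [11], an extension suggested in [9].

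Asynchronous versions of PHA are known. The method of Bareilles et al. [2] needs random selection and a step size that decreases with a bound on the delays. Projective hedging [5] builds on [3] and converges under bounded delays. The rate of asynchronous ADMM in [19] depends on the largest delay, and the rates in [8] are counted in epochs during which every worker reports.

For stochastic gradient methods, the largest delay can be avoided when all workers sample the same objective [7]. Optimal time complexities for smooth problems are known, also for varying worker speeds [15, 13]. With different objectives on different workers, those complexities depend on the slowest worker; see also [14]. Our setting differs because a Lipschitz cost limits the influence of each scenario.

The closest upper bound we know is due to Zhang and Jaillet [18]. Their primal-dual method updates dual blocks with fixed periods known in advance, and its rate depends on a weighted average of the periods. Theorem 7 obtains such an average for unknown, irregular and delayed updates. Lower bounds for a prescribed dependency graph, with one common objective, are studied in [17].

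Several of our tools have earlier sources. The energy identity in Section 4 is that of wave variables in teleoperation [1, 10]. The conservation of weights resembles push-sum [6], and the scale factors in Rule B resemble AdaGrad [4]. The lower bound uses the randomly rotated chains of Woodworth and Srebro [16]. The main new step is to show that if our algorithm is slow on a schedule, then its own pauses describe an instance that is hard for every method on that schedule.

Section 2 defines schedules, and Section 3 states the algorithm. Section 4 proves the upper bounds. Section 5 proves the lower bounds and the main theorem, and Section 6 concludes.

## 2. PHA on a schedule

A *job* is a triple $(i,s,e)$ with $0\le s<e\le\infty$. At the dispatch time $s$, a coordinator chooses $(\beta,x,w)$ in (1.2), using the jobs returned at times up to $s$. At the return time $e$, it learns the minimizer and the optimal value. A *schedule* is any collection of jobs with finitely many dispatches in each bounded interval. Jobs may overlap, return out of order, or never return. The coordinator's own computing time is not counted.

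For a fixed schedule and fixed probabilities, let $\mathrm{Err}(T)$ be the infimum, over all methods, of the worst expected value of $F(\hat{\mathbf x})-F^*$ on $\mathcal P(G,R)$. Here $\hat{\mathbf x}$ is a feasible point produced at time $T>0$. The methods may be randomized and may know the whole schedule.

Scenario $i$ is *silent* on $[a,b)$ if none of its jobs has $s\ge a$ and $e<b$. In other words, no question posed to it during this interval is answered during the interval. Put

$$\alpha_i(t)=\sup\{t-a\mid 0\le a\le t,\ i\text{ is silent on }[a,t)\},\qquad\alpha_i=\sup_{t\le T}\alpha_i(t),\qquad\bar\alpha=\sum_ip_i\alpha_i .$$

**Definition 1.** *A chain consists of times $0=r_0\le\dots\le r_{K-1}\le T<r_K$, weights $q_1,\dots,q_K>0$ with sum one, and numbers $\phi_{ij}\ge0$ such that*

$$\phi_{ij}=0\ \text{ unless $i$ is silent on }[r_{j-1},r_j),\qquad\sum_{j=1}^K\frac{\phi_{ij}^2}{q_j}\le1\ \text{ for all }i.$$

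*Its value is $\min_j\sum_ip_i\phi_{ij}$. We let $\mathcal V(T)$ be the supremum of the values of all chains.*

One may think of a flow passing from time $0$ to time $T$, carried at each moment by the silent scenarios. Each scenario has a quadratic budget for this task. We have $0<\mathcal V(T)\le1$, because all scenarios are silent on sufficiently short intervals.

**Lemma 2.** *For every schedule,*

$$\mathcal V(T)\le\frac1T\min\Big\{\bar\alpha,\ \sup_{t\le T}\Big(\sum_ip_i\alpha_i(t)^2\Big)^{1/2}\Big\}.$$

*Proof*
Take a chain, and put $t_j=\min\{r_j,T\}$ and $\ell_j=t_j-r_{j-1}$. Then $\sum_j\ell_j=T$, and $\ell_j\le\alpha_i(t_j)$ whenever $\phi_{ij}>0$. By the Cauchy–Schwarz inequality, $T$ times the value of the chain is at most

$$\sum_ip_i\sum_j\ell_j\phi_{ij}\le\sum_ip_i\Big(\sum_jq_j\alpha_i(t_j)^2\Big)^{1/2}.$$

The first bound follows at once. The second follows from concavity of the square root. □

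## 3. An asynchronous PHA

Let $X\subseteq\mathcal N$ be a nonempty closed convex set of constraints kept by the coordinator. It is assumed to contain the solutions $\mathbf x^*$ referred to below. One may take $X=\mathcal N$. For $\mathcal P(G,R)$ we take $X=\mathcal N\cap C^m$.

The coordinator advances its own clock in *ticks*. Each tick issues a *token* to every scenario, recording the current primal and dual values. A subproblem later settles all waiting tokens of its scenario at once. While a token waits, it holds a primal weight $h\beta$ and a dual weight $h/\beta$, which are taken from the coordinator and later given back.

The *event times* are $0$ and the dispatch and return times. At each event time we process first the returns, then any ticks, and then the dispatches.

**Algorithm 3** (Asynchronous PHA). *For each $i$, start with scalars $\mu_i=\nu_i=0$, vectors $z_i=\omega_i=0$, and an empty queue. The following operations are available.*

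1. ***Top-up.*** *Increase $\mu_i$ or $\nu_i$. The total top-ups so far are denoted by $P_i$ and $D_i$, respectively.*

2. ***Tick*** *of length $h>0$ with penalties $\beta_i>0$. Compute*
$$w_i=\frac{\omega_i}{\nu_i},\qquad\mathbf x=\arg\min_{\mathbf u\in X}\sum_ip_i\Big(\frac{\mu_i}2|u_i|^2-(z_i+hw_i)^Tu_i\Big).\tag{3.1}$$
*For every $i$, append the token $(h,\beta_i,x_i,w_i)$ to queue $i$, and set, in this order,*
$$\mu_i\leftarrow\mu_i-h\beta_i,\qquad z_i\leftarrow\mu_ix_i,\qquad\nu_i\leftarrow\nu_i-h/\beta_i,\qquad\omega_i\leftarrow\nu_iw_i.$$

3. ***Dispatch*** *of a job of scenario $i$. Give the job a copy $Q$ of queue $i$ and ask for*
$$y=\arg\min_y\sum_{(h,\beta,x,w)\in Q}h\Big(f_i(y)+w^Ty+\frac\beta2|y-x|^2\Big).\tag{3.2}$$
*If $Q$ is empty, the answer is not used.*

4. ***Return*** *of this job. Ignore it if another job of scenario $i$ has been accepted since its dispatch. Otherwise accept it and remove $Q$ from the queue. For each token in $Q$, put $\tilde w=w+\beta(y-x)$ and set*
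$$\mu_i\leftarrow\mu_i+h\beta,\qquad z_i\leftarrow z_i+h\beta y,\qquad\nu_i\leftarrow\nu_i+h/\beta,\qquad\omega_i\leftarrow\omega_i+(h/\beta)\tilde w.$$

*The output is $\bar{\mathbf x}=\Theta^{-1}\sum h\mathbf x$, where the sum runs over the ticks and $\Theta=\sum h$.*

Problem (3.2) has the form (1.2) with averaged data. Only running sums of the tokens need to be stored. For $X=\mathcal N$, step (3.1) is a weighted average at each node of the scenario tree. For $\mathcal P(G,R)$, it is a projection onto $C$. At all times,

$$\mu_i=P_i-\sum_{\text{queue }i}h\beta,\qquad\nu_i=D_i-\sum_{\text{queue }i}h/\beta.\tag{3.3}$$

A run is *admissible* if, after each tick, all $\nu_i\ge0$ and $\sum_ip_i\mu_i|u_i|^2\ge0$ for all $\mathbf u\in\mathcal N$. In that case (3.1) is well defined, because its quadratic part is positive definite on $\mathcal N$. Individual $\mu_i$ may be negative, which lets a late scenario borrow weight from the others.

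We use two rules for the ticks. The first follows the real clock.

**Rule A.** Fix any $\beta>0$ and regard $T$ as an event time. At each positive event time make one tick, with all $\beta_i=\beta$ and with $h$ equal to the time since the previous event time. Precede it by the smallest top-ups that leave all $\mu_i,\nu_i\ge0$ after the tick.

The second rule is for $\mathcal P(G,R)$. It pauses the clock when too many tokens are waiting.

**Rule B.** Fix an integer $\Theta\ge1$, and put $L=1+\ln\Theta$ and $\lambda=1/(L\Theta)$. Start with $N_i=1$ and top up each $\mu_i$ to $72LG/R$. Let $A_i$ be the current number of tokens in queue $i$. The clock is *paused* if

$$a^2\sum_{i:\,A_i\ge a}\frac{p_i}{N_i}\ge1\quad\text{for some integer }a\ge1.\tag{3.4}$$

At each event time, make ticks of length one until the clock is paused. In each tick, with $A_i$ counting the new token, use

$$N_i^2\leftarrow N_i^2+\lambda A_i^2,\qquad\beta_i=\frac GR\,\frac{A_i}{N_i},$$

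and the smallest top-up of $\nu_i$ that leaves it nonnegative. Stop after $\Theta$ ticks.

Neither rule uses any information about future events.

## 4. Convergence analysis

We begin by relating the queues to silences.

**Lemma 4.** *Let $t$ be an event time and $t'$ the next one (any later time if there is none). Let $(i,s,e)$ be the last job of scenario $i$ accepted by time $t$. Then queue $i$ consists of the tokens issued after time $s$, and $i$ is silent on $[s,e)$ and on $[e,t')$. If no job has been accepted, the queue contains all tokens and $i$ is silent on $[0,t')$.*

*Proof*
An accepted job removes all tokens that were waiting at its dispatch, which gives the description of the queue. If a job dispatched at or after $s$ had returned before $e$, then some job would have been accepted between $s$ and $e$. The job $(i,s,e)$ would then have been ignored. Similarly, a job dispatched at or after $e$ and returned by $t$ would have caused a later acceptance. Finally, nothing returns in $(t,t')$. The last assertion is proved in the same way. □

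Number the accepted jobs with $Q\neq\emptyset$ by $k$. Let $i_k$ and $y_k$ be the scenario and the answer of job $k$, and put

$$d_k=\sum_Qh,\qquad\gamma_k=-\frac1{d_k}\sum_Qh\tilde w.$$

The optimality condition for (3.2) is $\gamma_k\in\partial f_{i_k}(y_k)$.

**Lemma 5.** *In an admissible run with at least one tick, for all $\mathbf u\in X$ and $\mathbf v\in\mathbb R^{mn}$,*

$$\Theta\langle\mathbf v,\bar{\mathbf x}-\mathbf u\rangle+\sum_kp_{i_k}d_k(y_k-u_{i_k})^T(\gamma_k-v_{i_k})\le\frac12\sum_ip_i\big(P_i|u_i|^2+D_i|v_i|^2\big).\tag{4.1}$$

*Proof*
We maintain quadratic functions $H(\mathbf u)$ and $J_i(v_i)$, initially zero, as follows.

* A top-up of size $\delta$ adds $\frac\delta2p_i|u_i|^2$ to $H$, or $\frac\delta2|v_i|^2$ to $J_i$.
* After a tick, we reset $H=\frac12\sum_ip_i\mu_i|u_i-x_i|^2$ and $J_i=\frac12\nu_i|v_i+w_i|^2$.
* Each accepted token adds $\frac12p_ih\beta|u_i-y|^2$ to $H$ and $\frac h{2\beta}|v_i+\tilde w|^2$ to $J_i$.

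Up to additive constants, $H=\sum_ip_i(\frac12\mu_i|u_i|^2-z_i^Tu_i)$ and $J_i=\frac12\nu_i|v_i|^2+\omega_i^Tv_i$ at all times. By admissibility, $H\ge0$ on $\mathcal N$ and $J_i\ge0$.

Give a token of scenario $i$ the energy

$$\eta=\frac h{2\beta}\big|\beta(x-u_i)-(w+v_i)\big|^2=\frac{h\beta}2|x-u_i|^2+\frac h{2\beta}|w+v_i|^2-h(x-u_i)^T(w+v_i),\tag{4.2}$$

and consider the nonnegative quantity

$$E=H(\mathbf u)+\sum_ip_i\Big(J_i(v_i)+\sum_{\text{queue }i}\eta\Big).$$

The top-ups increase $E$ in total by the right side of (4.1).

At a tick, $\mathbf x$ minimizes $H-h\langle\mathbf w,\cdot\rangle$ over $X$, and $-w_i$ minimizes $J_i$. Since $H(\mathbf x)\ge0$ and $J_i(-w_i)\ge0$, the values before the tick satisfy

$$H(\mathbf u)\ge\frac12\sum_ip_i\mu_i|u_i-x_i|^2+h\langle\mathbf w,\mathbf u-\mathbf x\rangle,\qquad J_i(v_i)\ge\frac{\nu_i}2|v_i+w_i|^2.$$

Split off the weights $h\beta_i$ and $h/\beta_i$ and apply (4.2). This shows that the tick decreases $E$ by at least

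$$h\langle\mathbf x-\mathbf u,\mathbf w+\mathbf v\rangle+h\langle\mathbf w,\mathbf u-\mathbf x\rangle=h\langle\mathbf v,\mathbf x-\mathbf u\rangle .$$

At an accepted return, $\beta x-w=\beta y-\tilde w$ for each token. Hence (4.2) remains valid with $(y,\tilde w)$ in place of $(x,w)$. Its first two terms are exactly the amounts added to $H/p_i$ and to $J_i$. Thus $E$ decreases by

$$-p_i\sum_Qh(y-u_i)^T(\tilde w+v_i)=p_id_k(y_k-u_i)^T(\gamma_k-v_i).$$

Summing over all operations and using $E\ge0$ gives (4.1). □

In (4.1) and its consequences, $P_i$ and $D_i$ may be replaced by upper bounds.

**Lemma 6.** *In an admissible run with at least one tick, for every $\mathbf u\in X$,*

$$\sum_ip_i\min_y\Big\{f_i(y)+\frac\Theta{2D_i}|y-\bar x_i|^2\Big\}\le F(\mathbf u)+\frac1{2\Theta}\sum_ip_iP_i|u_i|^2.\tag{4.3}$$

*Suppose in addition that $X\subseteq\prod_iC_i$, that each $f_i$ is $G$-Lipschitz on $C_i$, and that a solution satisfies $|x_i^*|\le R$ for all $i$. Then*

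$$F(\bar{\mathbf x})-F^*\le\frac1{2\Theta}\sum_ip_i\big(P_iR^2+D_iG^2\big).\tag{4.4}$$

*Proof*
We may assume $F(\mathbf u)<\infty$. Take $v_i$ in the domain of the conjugate $f_i^*$, and put $\Delta_i=f_i(u_i)+f_i^*(v_i)-u_i^Tv_i\ge0$. For a job of scenario $i$, convexity gives

$$(y_k-u_i)^T(\gamma_k-v_i)\ge f_i(y_k)-f_i(u_i)-v_i^T(y_k-u_i)\ge-\Delta_i.$$

The numbers $d_k$ belonging to one scenario have sum at most $\Theta$. The left side of (4.1) is therefore at least

$$\Theta\Big[\sum_ip_i\big(v_i^T\bar x_i-f_i^*(v_i)\big)-F(\mathbf u)\Big].$$

Move the terms $D_i|v_i|^2$ to the left and maximize over $\mathbf v$. Fenchel duality gives (4.3). Under the additional assumptions, the $i$th minimum in (4.3) is at least $f_i(\bar x_i)-G^2D_i/(2\Theta)$, which gives (4.4). □

We can now analyze Rule A. For a monotone stochastic variational inequality, $\partial f_i$ is replaced by a maximal monotone operator $M_i$, and (3.2) by the inclusion $0\in\sum_Qh\,[M_i(y)+w+\beta(y-x)]$. Lemma 5 is unchanged, with $\gamma_k\in M_{i_k}(y_k)$.

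**Theorem 7.** *On any scenario tree and any schedule, the output of Rule A at time $T$ lies in $X$ and has the following properties.*

*(a) Under the additional assumptions of Lemma 6,*
$$F(\bar{\mathbf x})-F^*\le\big(\beta R^2+G^2/\beta\big)\,\bar\alpha/T.$$

*(b) Suppose $\mathbf x^*\in X$, $\mathbf w^*\in\mathcal N^\perp$ and $-w_i^*\in\partial f_i(x_i^*)$ for all $i$. Put $\Gamma=\sum_ip_i\alpha_i(\beta|x_i^*|^2+|w_i^*|^2/\beta)$. Then there is $\bar{\mathbf y}\in\prod_iC_i$ with*
$$|F(\bar{\mathbf y})-F^*|\le\frac{5\Gamma}T,\qquad\sum_ip_i|\bar y_i-\bar x_i|\le\frac{5\sqrt{\bar\alpha\Gamma/\beta}}T.$$

*(c) In the monotone case, for all $\mathbf u\in X$ and $v_i\in M_i(u_i)$,*
$$\langle\mathbf v,\bar{\mathbf x}-\mathbf u\rangle\le\frac1T\sum_ip_i\alpha_i\big(\beta|u_i|^2+|v_i|^2/\beta\big).$$

*Proof*
The run is admissible and $\Theta=T$. By Lemma 4, the total length of the tokens in queue $i$ never exceeds $2\alpha_i$. By (3.3) we may therefore take $P_i=2\beta\alpha_i$ and $D_i=2\alpha_i/\beta$. Part (a) is then (4.4). Part (c) follows from (4.1), whose sum over $k$ is nonnegative by monotonicity.

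For (b), let $\bar y_i$ attain the minima in (4.3), and put

$$\rho^2=\sum_ip_i\frac{|\bar y_i-\bar x_i|^2}{D_i},\qquad W^2=\sum_ip_iD_i|w_i^*|^2,\qquad Z^2=\sum_ip_iP_i|x_i^*|^2.$$

Then $W^2+Z^2=2\Gamma$. Since $\bar{\mathbf x}-\mathbf x^*\in\mathcal N$, the subgradient inequality and (4.3) give

$$-W\rho\le-\langle\mathbf w^*,\bar{\mathbf y}-\bar{\mathbf x}\rangle\le F(\bar{\mathbf y})-F^*\le\frac{Z^2}{2T}-\frac{T\rho^2}2.$$

Hence $T\rho\le2W+Z\le\sqrt{10\Gamma}$ and $TW\rho\le5\Gamma$. The first bound follows. For the second, use $\sum_ip_i|\bar y_i-\bar x_i|\le\rho\sqrt{2\bar\alpha/\beta}$. □

For example, suppose that jobs take one iteration and that each scenario is selected once in every $\lceil1/\theta\rceil$ iterations. Theorem 7 then gives the rate $O(1/(\theta T))$ of [9] without randomization.

We turn to Rule B. The next lemma shows that its accuracy on stopping does not depend on the schedule.

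**Lemma 8.** *On $\mathcal P(G,R)$, Rule B is admissible. If it completes its $\Theta$ ticks, then*

$$F(\bar{\mathbf x})-F^*\le41\,GRL/\Theta.$$

*Proof*
By rescaling we may assume $G=R=1$. Write $A_i(k)$ and $N_i(k)$ for the values just after tick $k$, and let $N_i(0)=1$. Condition (3.4) failed just before this tick, and $N_i\ge1$ is nondecreasing. Therefore

$$\sum_{i:\,A_i(k)\ge a}\frac{p_i}{N_i(k)}\le\frac4{a^2}\qquad\text{for all integers }a\ge1.$$

Summation by parts gives

$$\sum_ip_i\frac{A_i(k)^2}{N_i(k)}\le8L,\qquad\sum_{i:\,A_i(k)\ge a}p_i\frac{A_i(k)}{N_i(k)}\le\frac8a.\tag{4.5}$$

Tokens leave a queue oldest first. Hence, if the $r$th oldest token now in queue $i$ was issued at tick $k$, then

$$A_i(k)\ge r.\tag{4.6}$$

*Primal weights.* Consider the queues just after tick $l$. A token issued at tick $k$ holds the primal weight $A_i(k)/N_i(k)$. By (4.5), the tokens with $A_i(k)\ge l-k+1$ hold a total $p$-weighted amount of at most $\sum_{k\le l}8/(l-k+1)\le8L$.

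Now take a waiting token with $a:=A_i(k)\le l-k$, and write $A=A_i(l)$. Since the token is still waiting, $a\le l-k<A$. A queue grows by at most one token per tick. Its length is therefore below $2A$ at ticks $k+1,\dots,l$, and it was at least $1,2,\dots,a$ at ticks $k-a+1,\dots,k$. Consequently,

$$N_i(l)^2\le N_i(k)^2+4\lambda A^3,\qquad N_i(k)^2\ge\lambda a^3/3.$$

It follows that $N_i(l)^2\le13(A/a)^3N_i(k)^2$. By (4.6), if the token is the $r$th oldest, its weight is at most

$$\frac{\sqrt{13}\,A^{3/2}}{\sqrt r\,N_i(l)}.$$

Summing over $r\le A$ gives at most $8A^2/N_i(l)$. By (4.5), these tokens hold a total $p$-weighted amount of at most $64L$.

Thus (3.3) gives $\sum_ip_i\mu_i\ge0$. Since $\mathcal N=\{x_1=\dots=x_m\}$, the run is admissible.

*Dual weights.* By (4.6), queue $i$ holds a dual weight of at most $N_i(l)\sum_{r\le\Theta}1/r\le LN_i(l)$. Hence $D_i\le LN_i(\Theta)$. Moreover, $N_i(k)-N_i(k-1)\le\lambda A_i(k)^2/N_i(k)$, so (4.5) gives

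$$\sum_ip_iN_i(\Theta)\le1+8L\lambda\Theta=9.$$

Inequality (4.4) now bounds the error by $(72L+9L)/(2\Theta)$. □

It remains to show that Rule B pauses only when the schedule forces it to.

**Lemma 9.** *If Rule B has not completed its $\Theta$ ticks by time $T$, then $\mathcal V(T)\ge1/(10\Theta L)$.*

*Proof*
The clock is paused at the end of every event time $t\le T$. We build a chain backwards in time.

Start with the last event time $t\le T$, and let $t'>T$ be the next event time (any time after $T$ if there is none). Choose $a$ satisfying (3.4) at $t$, and let $S=\{i:A_i\ge a\}$. Let $k$ be the number of ticks made so far, and let $r$ be the time of tick $k-a+1$. Define

$$\phi_i=\frac{a^2}{N_i(k)}\ \text{ for }i\in S,\qquad\phi_i=0\ \text{ otherwise}.$$

By (3.4), $\sum_ip_i\phi_i\ge1$.

For $i\in S$, a token issued at time $r$ is still waiting. By Lemma 4 there is $e_i\in[r,t]$ such that $i$ is silent on $[r,e_i)$ and on $[e_i,t')$. Let $e$ be a median of the $e_i$ under the weights $p_i\phi_i$. The scenarios with $e_i\ge e$ are silent on $[r,e)$, and those with $e_i\le e$ are silent on $[e,t')$. Giving these scenarios the flows $\phi_i$ on the respective intervals yields two intervals, each with total flow at least $1/2$.

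If $r>0$, repeat the construction with $t'=r$ and with $t$ the event time preceding $r$. The process ends at $r=0$, and the intervals then cover $[0,T]$.

Let $a_j$, $k_j$ and $S_j$ be the data of the $j$th repetition. The blocks of ticks $\{k_j-a_j+1,\dots,k_j\}$ are disjoint, so $\sum_ja_j\le\Theta$. Give each of the two intervals of repetition $j$ the weight $a_j/(2\sum_la_l)$. The quadratic budget used by scenario $i$ is then at most

$$4\Theta\sum_{j:\,i\in S_j}\frac{a_j^3}{N_i(k_j)^2}.\tag{4.7}$$

For $i\in S_j$, all tokens of block $j$ are in the queue together. By (4.6),

$$N_i(k_j)^2-N_i(k_j-a_j)^2\ge\lambda a_j^3/3.$$

Using $1-x/y\le\ln(y/x)$ and the disjointness of the blocks, we obtain

$$\sum_{j:\,i\in S_j}\frac{a_j^3}{N_i(k_j)^2}\le\frac3\lambda\sum_j\ln\frac{N_i(k_j)^2}{N_i(k_j-a_j)^2}\le\frac3\lambda\ln(1+\lambda\Theta^3)\le6\Theta L^2.$$

Thus (4.7) is at most $24\Theta^2L^2$. Dividing all flows by $5\Theta L$ gives a chain of value at least $1/(10\Theta L)$. □

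## 5. Lower bounds and optimality

The following lemma turns flows into hard instances. Let $\mathbf e_0,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^{K+1}$.

**Lemma 10.** *Assume $\max_ip_i\le2/3$. Let $0=r_0\le\dots\le r_K$ with $r_K>T$, let $c>0$, and let $\xi\in\mathbb R^{K+1}$ be a unit vector with positive entries. Suppose each scenario $i$ has a finite family $U_i=U_{i1}\cup U_{i2}$ of nonzero vectors orthogonal to $\xi$, such that:*

1. *the vectors in each $U_{ik}$ have disjoint supports, and $\sum_{u\in U_i}|u|^2\le1$;*
2. *if $j$ and $j'$ are the first and last indices in the support of $u\in U_i$, then $i$ is silent on $[r_j,r_{j'})$;*
3. *$\sum_ip_i\sum_{u\in U_i}u=c\,(\mathbf e_0/\xi_0-\mathbf e_K/\xi_K)$.*

*Then every randomized method has expected error at least $cGR/25$ at time $T$ on some instance in $\mathcal P(G,R)$. The same holds if the method chooses a bounded number of dispatch times itself and the jobs have prescribed durations, provided that condition 2 holds for all such choices.*

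*Proof*
*The instance.* Split the scenarios into sets $I_1$ and $I_2$, each of probability between $1/3$ and $2/3$. Let $V$ be a uniformly random $n\times(K+1)$ matrix with orthonormal columns $v_0,\dots,v_K$. For a small $\delta>0$, put

$$\psi_{ik}(y)=\sum_{u\in U_{ik}}\big(|(Vu)^Ty|-\delta|u|\big)_+.$$

This function is $1$-Lipschitz by condition 1. The decision $y=(y^0,y^{11},y^{12},y^{21},y^{22})\in\mathbb R^{5n}$ ranges over the ball $C$ of radius $\sqrt5$. For $i\in I_l$, with $l'=3-l$, define on $C$

$$f_i(y)=\sum_{k=1}^2\Big(\psi_{ik}(y^{lk})+2|y^{l'k}-y^0|\Big)-\frac c{\xi_0}v_0^Ty^0.$$

The separate copies $y^{lk}$ keep the terms within one subproblem from interacting. Conditions 1 and 3 give $c/\xi_0\le\sqrt2$, so $f_i$ is $9$-Lipschitz.

When all five blocks equal $V\xi$, we have $F=-c$. On the other hand, twice the probability of $I_{l'}$ is at least the probability of $I_l$. The norm terms therefore pay for replacing every $y^{lk}$ by $y^0$ in $\psi_{ik}$. With condition 3, this gives

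$$F(y)\ge-\frac c{\xi_K}v_K^Ty^0-\delta\sum_ip_i\sum_{u\in U_i}|u|.\tag{5.1}$$

*A simulated run.* Call $v_j$ *revealed* at time $t$ if $r_j\le t$. In the simulated run, a job dispatched at time $s$ is answered after deleting each term of $\psi_{ik}$ whose first support index $j$ has $r_j>s$. By condition 2, the answer depends only on columns revealed by its return time. By induction, the simulated run up to time $t$ is a function of the method's random seed and the columns revealed at $t$. Given these, every other column is uniform on the unit sphere of their orthogonal complement.

Write the subproblem of a job as $\min_{y\in C}f_i(y)+\frac\beta2|y-z|^2$, up to a known constant. For each block of $z$, let $\zeta$ be its component orthogonal to the columns revealed at dispatch. Fix $\sigma>0$. By Chebyshev's inequality and a union bound, with probability tending to one as $n\to\infty$,

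$$|v_j^T\zeta|\le\sigma|\zeta|\tag{5.2}$$

holds for all jobs dispatched by time $T$, all blocks, and all $v_j$ unrevealed at dispatch. With probability tending to one we also have $|v_K^T\hat y^0|\le\sigma$ for the output $\hat y$, because $r_K>T$.

*The true run agrees with it.* Assume (5.2), with $\sigma\sqrt{K+1}\le\min\{1/2,\delta/5\}$. Let $y$ be the simulated answer to a job of $i\in I_l$. The optimality condition on the ball shows that

$$y^{lk}=\kappa z^{lk}+b$$

for some $\kappa\in(0,1]$ and some $b$ in the span of the retained vectors $Vu$, $u\in U_{ik}$.

Let $\zeta$ correspond to the block $z^{lk}$. By (5.2), the component of $z^{lk}$ orthogonal to the range of $V$ has norm at least $|\zeta|/2$. Since $|y|\le\sqrt5$, we get $\kappa|\zeta|\le2\sqrt5$.

A deleted vector $u\in U_{ik}$ is orthogonal to the retained ones, and it is supported on unrevealed indices. Hence

$$|(Vu)^Ty^{lk}|=\kappa|(Vu)^T\zeta|\le2\sqrt5\,\sigma\sqrt{K+1}\,|u|\le\delta|u|.$$

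All deleted terms are nonnegative and vanish at $y$. So $y$ is also the unique minimizer of the true subproblem, with the same optimal value. The two runs therefore coincide.

By (5.1), the expected error is at least $c-o(1)$ when we let $n\to\infty$, then $\sigma\to0$, then $\delta\to0$. Some fixed $V$ attains at least this average. Rescaling to the constants $G$ and $R$ multiplies the error by $GR/(9\sqrt5)>GR/25$. □

We first apply the lemma to fixed solve times, where no logarithm is lost.

**Theorem 11.** *Consider $\mathcal P(G,R)$ with $\max_ip_i\le2/3$. Suppose every job of scenario $i$ lasts $\tau_i>0$, and put $\bar\tau=\sum_ip_i\min\{\tau_i,T\}$.*

*(a) If each scenario is solved repeatedly without idle time, Rule A with $\beta=G/R$ has error at most $4GR\bar\tau/T$.*

*(b) Every randomized method has worst-case expected error at least $GR\bar\tau/(600T)$. This holds even if it dispatches any bounded number of jobs, concurrently and at times of its own choice.*

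*Proof*
In (a) we have $\alpha_i\le\min\{2\tau_i,T\}$, and Theorem 7(a) applies.

For (b), take $K$ so large that

$$k_i:=\Big\lfloor\frac{K\min\{\tau_i,T\}}{4T}\Big\rfloor\ge\frac{K\min\{\tau_i,T\}}{8T}\qquad\text{for all }i.$$

Let $r_j=2jT/K$, $\xi_0=\xi_K=1/2$, and $\xi_j^2=1/(2K-2)$ for the other $j$. For $b=0,1,\dots$, define

$$u_{ib}=\frac{k_i}{3K}\sum_{j=1}^K\Big(1-\frac{|j-bk_i|}{k_i}\Big)_+\Big(\frac{\mathbf e_{j-1}}{\xi_{j-1}}-\frac{\mathbf e_j}{\xi_j}\Big),$$

and discard the zero vectors. Each $u_{ib}$ is orthogonal to $\xi$, and its support lies between $(b-1)k_i$ and $(b+1)k_i-1$. Vectors whose indices $b$ have equal parity thus have disjoint supports. The corresponding time intervals are shorter than $\tau_i$, so condition 2 of Lemma 10 holds for all dispatch times.

Summing separately over the two end coordinates and the interior coordinates, and using $k_i\le K/4$, we find

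$$\sum_b|u_{ib}|^2\le\frac{k_i^2}{9K^2}\Big(8+\frac{4K^2}{k_i^2}\Big)\le1.$$

The hat functions in the definition of $u_{ib}$ sum to one over $b$. So condition 3 holds with $c=\sum_ip_ik_i/(3K)\ge\bar\tau/(24T)$, and Lemma 10 gives (b). □

We now state the main result.

**Theorem 12.** *Consider $\mathcal P(G,R)$ with $\max_ip_i\le2/3$. There are absolute constants $c_0,C_0>0$ such that the following hold for every schedule and every $T>0$.*

*(a) The minimax error satisfies*
$$\frac1{50}\,GR\,\mathcal V(T)\ \le\ \mathrm{Err}(T)\ \le\ C_0\,GR\,\mathcal V(T)\ln^2\frac e{\mathcal V(T)}.$$

*(b) Given $0<\varepsilon\le GR$, run Rule B with the least $\Theta$ for which $41GRL/\Theta\le\varepsilon$. It stops by time $T$, with $F(\bar{\mathbf x})-F^*\le\varepsilon$, whenever*
$$\mathrm{Err}(T)\le\frac{c_0\,\varepsilon}{\ln^2(2GR/\varepsilon)}.$$

*Proof*
Take a chain of value $\mathcal V'>0$. By decreasing some $\phi_{ij}$, we may assume $\sum_ip_i\phi_{ij}=\mathcal V'$ for every $j$. Put $q_0=q_{K+1}=0$ and $\xi_j^2=(q_j+q_{j+1})/2$. For $\phi_{ij}>0$, define

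$$u_{ij}=\frac{\phi_{ij}}2\Big(\frac{\mathbf e_{j-1}}{\xi_{j-1}}-\frac{\mathbf e_j}{\xi_j}\Big).$$

Then $|u_{ij}|^2\le\phi_{ij}^2/q_j$. Split these vectors by the parity of $j$. Lemma 10 applies with $c=\mathcal V'/2$, which proves the lower bound in (a).

By Lemmas 8 and 9, Rule B has stopped by time $T$, with error at most $41GRL/\Theta$, whenever

$$10\,\Theta L\,\mathcal V(T)<1.\tag{5.3}$$

Taking the largest such $\Theta$ gives the upper bound in (a). If there is none, then $\mathcal V(T)\ge1/10$, and the trivial bound $2GR$ suffices.

In (b), the choice of $\Theta$ gives $\Theta L=O\big((GR/\varepsilon)\ln^2(2GR/\varepsilon)\big)$. For sufficiently small $c_0$, the hypothesis and the lower bound in (a) imply (5.3). □

Part (b) says that advance knowledge of the schedule, randomization, and any other use of the subproblems together improve the accuracy by at most a squared logarithm.

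The gain over simpler strategies can be polynomial. Divide equiprobable scenarios into $k\ge2$ equal groups, and divide $[0,T]$ into $k$ equal periods. During period $j$, each scenario of group $j$ runs a single job that lasts the whole period. All other jobs run back to back and last at most $T/k^{3/2}$.

A method that waits for all scenarios completes at most $k$ rounds on this schedule. By Theorem 11(b), applied to rounds of unit length, its error is $\Omega(GR/k)$. The bound of Theorem 7(a) is also of order $GR/k$. However, at any time at most two groups have a long current silence, so Lemma 2 gives $\mathcal V(T)=O(k^{-3/2})$. With a suitable $\Theta$, Rule B therefore attains error $O(GR\,k^{-3/2}\log^2k)$.

## 6. Concluding remarks

For two-stage Lipschitz convex programs in which no scenario dominates, the accuracy that an asynchronous run permits is described, up to a squared logarithm, by the flow that its silent scenarios can carry. One deterministic variant of PHA attains this accuracy on every schedule. Its stopping rule is valid whatever the delays are, since Lemma 8 does not involve the schedule.

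Three limitations should be noted. First, the lower bounds use high dimension, and the hard instance may depend on the schedule. They do not exclude the gains available when few workers select scenarios at random, independently of the instance [16]. Second, we do not know whether the squared logarithm in Theorem 12 is necessary. Third, on general scenario trees we have proved the upper bounds of Theorem 7, but not optimality for each schedule. Such a result may require a separate clock for each subtree.
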